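# A Simple Analysis for Approximating the 2-Catalog Segmentation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the 2-Catalog Segmentation problem (2-CSP), two catalogs of $k$ items each are chosen from $n$ items, and every customer receives the catalog that suits them better. Xu, Ye and Zhang [12] gave a randomized semidefinite programming (SDP) algorithm whose ratio is $\frac12$ for all $k$, more than $\frac12$ for $k\ge n/3$, and $0.67$ for $k=n/2$. Their proof combines two rotations of the SDP solution and relies on numerical global minimization. We give a short, self-contained proof of all their approximation ratios, using a simpler algorithm. With $\sigma=k/n$, its ratio is always at least $\max\{\frac12,\sigma\}$, and its expected ratio is at least $4.89\sigma/(1+5\sigma)$, which exceeds $0.698$ at $k=n/2$. The proof consists of one deterministic inequality, one estimate for a single normal variable, and linearity of expectation. The same argument gives expected ratio $\frac12+\frac{\sigma}{4}$, so $\frac12$ is beaten by a constant whenever $k$ is a constant fraction of $n$.

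## 1 Introduction

An instance of 2-CSP consists of items $A=\{1,\dots,n\}$, customers $B=\{1,\dots,m\}$, a set $S_j\subseteq A$ for each customer $j$, and an integer $1\le k\le n$. We seek catalogs $A_1,A_2\subseteq A$ of size $k$, possibly overlapping, that maximize

$$\sum_{j\in B}\max\{|S_j\cap A_1|,\ |S_j\cap A_2|\}.$$

Let $w_*$ be the optimal value and let $\sigma=k/n$.

The problem can also be viewed as one of partitioning the customers. Let $s_j\in\{0,1\}^n$ be the indicator vector of $S_j$, and let $d=\sum_j s_j$ be the vector of item degrees. For $b\in\mathbb R^n$, let $T(b)$ be the sum of the $k$ largest entries of $b$. If the customers are split as $B=B_1\cup B_2$, then the best catalogs for the two parts collect

$$w=T(b^1)+T(b^2),\qquad\text{where } b^\ell=\sum_{j\in B_\ell}s_j. \tag{1}$$

The objective value of these catalogs is at least $w$.

### 1.1 Previous results

Kleinberg, Papadimitriou and Raghavan [8] posed the problem and noted that the $k$ items of largest degree already give ratio $\frac12$. As reported in [12], Asodi and Safra [2] showed that any larger constant is NP-hard to achieve when $k$ is unrestricted. For $k=n/2$, Dodis, Guruswami and Khanna [4] obtained $0.56$.

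The closest work is that of Xu, Ye and Zhang [12]. They prove the ratio $\max\{\frac12,\sigma\}$ for all $k$, and tabulate better ratios for $0.33\le\sigma\le0.71$, including $0.6736$ at $\sigma=\frac12$. Their hyperplane rounding [7] produces catalogs of the wrong sizes. To handle this, they follow Frieze and Jerrum [6] and study an auxiliary random variable that mixes the objective with the sizes. They also apply two rotations and add triangle inequalities to the SDP. Five parameters are tuned for each $\sigma$, and the final ratios depend on three-dimensional minima that are computed numerically.

Later papers [10, 11] refine SDP rounding mainly for the variant with disjoint catalogs, which we do not consider. Raghavendra and Tan [9] handle cardinality constraints in Max-Bisection and related problems differently. They use the Lasserre hierarchy to make the sizes concentrate, and obtain their ratios by a computer-assisted proof.

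### 1.2 Our results and techniques

We give a randomized polynomial time algorithm whose ratio is always at least $\max\{\frac12,\sigma\}$ and whose expected ratio is at least

$$R(\sigma)=\frac{4.89\,\sigma}{1+5\sigma}.$$

This exceeds every ratio tabulated in [12] at the corresponding $\sigma$. The algorithm differs from theirs, and no result of [12] is assumed.

We describe a pair of catalogs by the average $p$ and the half-difference $h$ of their indicator vectors. The catalogs are then $p\pm h$, and customer $j$ contributes $s_j^Tp+|s_j^Th|$. Replacing $hh^T$ by a positive semidefinite matrix $U$ leads to the following SDP, in which $e$ is the all-ones vector:

$$\begin{array}{rll}
w_{SDP}:=&\text{Maximize}& d^Tp+\sum_{j\in B} r_j\\[2pt]
&\text{subject to}& e^Tp=k,\quad e^TUe=0,\quad U\succeq0,\\[2pt]
&&2U_{ii}\le\min\{p_i,\,1-p_i\},\quad i\in A,\\[2pt]
&&r_j^2\le s_j^TUs_j,\quad j\in B,\\[2pt]
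&&\sum_{j\in B} r_j\le d^Tp.
\end{array}\tag{2}$$

The main idea is to leave the items unrounded. If $\xi$ is a normal vector with mean $0$ and covariance $U$, then the entries of $p+\xi$ and of $p-\xi$ sum to *exactly* $k$, so there are no sizes to control. The only defect of these two "catalogs" is that some entries leave $[0,1]$. The cost of this defect is bounded by a sum of terms that each involve one coordinate of $\xi$. Hence the correlations between items never need to be estimated.

Two ingredients come from earlier work. Using a Gaussian projection linearly and paying for its overflow is a device of Charikar and Wirth [3] for quadratic programs without cardinality constraints; see also Feige and Langberg [5] and Alon and Naor [1]. Recomputing the catalogs from the partition of the customers is the adjusting step of [12], and Lemma 2 below is their observation.

### 1.3 Organization of the paper

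Section 2 describes the algorithm, and Section 3 completes the proof of the main theorem. Section 4 extends the result to small $k/n$, and Section 5 comments on implementation. The Appendix treats a conditional statement of [12] that our proof does not need.

## 2 Randomized algorithm

We first check that (2) is a relaxation.

**Lemma 1** *$w_{SDP}\ge w_*$.*

**Proof:** Take $p$ and $h$ from an optimal pair of catalogs, and put $U=hh^T$ and $r_j=|s_j^Th|$. Then $e^Tp=k$ and $e^Th=0$. Each pair $(p_i,|h_i|)$ is $(0,0)$, $(1,0)$ or $(\frac12,\frac12)$. Thus $2h_i^2=\min\{p_i,1-p_i\}$, and $|h_i|\le p_i$ gives $r_j\le s_j^Tp$. So the solution is feasible, and its value is $w_*$. □

The algorithm computes an optimal solution $(p,U,r)$ of (2) and then performs two steps.

**Randomized Rounding:** Draw $\xi\sim N(0,U)$. Put $B_1=\{j: s_j^T\xi\ge0\}$ and $B_2=B\setminus B_1$.

**Choosing the Catalogs:** For $\ell=1,2$, let $A_\ell$ consist of the indices of the $k$ largest entries of $b^\ell$.

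From now on $w$ is the resulting value (1), and $\tau$ is the $k$-th largest entry of $d$.

**Lemma 2** *Every outcome satisfies $w\ge k\tau$ and $w\ge\max\{\frac12,\sigma\}\,w_*$.*

**Proof:** Since $b^1+b^2=d$, we have $w\ge T(d)\ge k\tau$. A single catalog collects at most $T(d)$, so $w_*\le2T(d)$. Also $w_*\le e^Td\le T(d)/\sigma$. □

## 3 Analysis of the algorithm

**Theorem 3** *For every instance of 2-CSP, the algorithm returns two catalogs of size $k$ with $w\ge\max\{\frac12,\sigma\}\,w_*$ and*

$$E[w]\ \ge\ \frac{4.89\,\sigma}{1+5\sigma}\,w_*.$$

We need two lemmas. Write $y_+=\max\{y,0\}$. The first lemma, a form of linear programming duality, limits how much a vector can gain by leaving the unit cube.

**Lemma 4** *If $0\le b\le d$ entrywise and $x\in\mathbb R^n$ satisfies $e^Tx=k$, then*

$$T(b)\ \ge\ b^Tx-\sum_{i\in A}d_i\,(x_i-1)_+-\tau\sum_{i\in A}(-x_i)_+ .$$

**Proof:** Let $I$ index the $k$ largest entries of $b$, and let $t$ be the smallest of these entries. Then $0\le t\le\tau$. Since $e^Tx=k=|I|$,

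$$b^Tx-T(b)=\sum_{i\in I}(b_i-t)(x_i-1)+\sum_{i\notin I}(t-b_i)(-x_i).$$

In the first sum $0\le b_i-t\le d_i$, and in the second $0\le t-b_i\le\tau$. □

**Lemma 5** *If $0\le q\le1$ and $X\sim N(0,v)$ with $2v\le\min\{q,1-q\}$, then*

$$E[(X-q)_+]\le\frac{1-q}{12}.$$

**Proof:** The case $v=0$ is trivial, and the left side is nondecreasing in $v$. So assume $2v=\min\{q,1-q\}>0$. Let $\varphi$ be the standard normal density and $\Psi(u)=\int_u^\infty\varphi$. With $u=q/\sqrt v$,

$$E[(X-q)_+]=\frac vq\,K(u),\qquad\text{where } K(u)=\int_0^\infty y\,u\,\varphi(u+y)\,dy=u\varphi(u)-u^2\Psi(u).$$

Differentiation gives $K'=\varphi-2u\Psi$ and $K''=u\varphi-2\Psi$. The standard values $\varphi(1)=0.241970\ldots$ and $\Psi(1)=0.158655\ldots$ show that

$$K(1)<\tfrac1{12}\qquad\text{and}\qquad-\tfrac1{12}<K'(1)<0.$$

If $q\ge\frac12$, then $u\ge1$ and $v/q\le1-q$. For each $y\ge0$, the function $u\varphi(u+y)$ decreases on $u\ge1$. Hence $K(u)\le K(1)<\frac1{12}$, and the claim follows.

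If $q\le\frac12$, then $u=\sqrt{2q}\le1$ and $v/q=\frac12$. On $[0,1]$, $u\varphi$ increases and $\Psi$ decreases, so $K''\le\varphi(1)-2\Psi(1)<0$. Thus $K$ lies below its tangent at $1$ on this interval:

$$K(u)\le\frac{2-u}{12}\le\frac{2-u^2}{12}=\frac{1-q}{6}.\qquad\square$$

**Proof of Theorem 3:** The first bound is in Lemma 2. For the second, put $L=d^Tp$, $Q=\sum_jr_j$ and $a=\sqrt{2/\pi}=0.7978\ldots$. Then $L\ge Q$ and $L+Q\ge w_*$.

Let $x^1=p+\xi$ and $x^2=p-\xi$. Since $e^TUe=0$, both vectors have entry sum $k$ with probability 1. By the choice of $B_1$ and $B_2$,

$$E\big[(b^1)^Tx^1+(b^2)^Tx^2\big]=L+\sum_jE|s_j^T\xi|=L+a\sum_j\sqrt{s_j^TUs_j}\ \ge\ L+aQ. \tag{3}$$

Lemma 5, applied to $X=\pm\xi_i$ with $q=1-p_i$ and with $q=p_i$, gives for $\ell=1,2$

$$E[(x^\ell_i-1)_+]\le\frac{p_i}{12},\qquad E[(-x^\ell_i)_+]\le\frac{1-p_i}{12}. \tag{4}$$

Apply Lemma 4 to $(b^1,x^1)$ and to $(b^2,x^2)$, add, and take expectations. Since $d$ and $\tau$ are not random, (3) and (4) yield

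$$E[w]\ \ge\ L+aQ-\frac L6-\frac{\tau(n-k)}6. \tag{5}$$

By Lemma 2, $\tau(n-k)\le\frac{1-\sigma}{\sigma}E[w]$. Using $L\ge Q$ and $\frac56>a$, we obtain

$$\frac{1+5\sigma}{6\sigma}\,E[w]\ \ge\ \frac56L+aQ\ \ge\ \frac12\Big(\frac56+a\Big)w_* .$$

The theorem follows because $3(\frac56+a)>4.893$. □

The function $R$ is increasing, with $R(\frac13)>0.61$ and $R(\frac12)>0.698$. This proves the claims of [12] for $k\ge n/3$ and for $k=n/2$. By monotonicity, the four evaluations in Table 1 cover every row of both tables in [12].

| Range of $\sigma$ | Largest ratio tabulated in [12] | $R$ at the left endpoint |
|---|---|---|
| 0.33 to 0.42 | 0.6036 | 0.6089 |
| 0.44 to 0.48 | 0.6592 | 0.6723 |
| 0.50 to 0.54 | 0.6980 | 0.6985 |
| 0.56 to 0.71 | 0.7152 | 0.7206 |

Table 1: Comparison with [12]. Values of $R$ are rounded down.

## 4 Using a smaller perturbation

Xu, Ye and Zhang ask for which $k$ the ratio $\frac12$ can be improved. The vectors $x^1,x^2$ occur only in our analysis, so we may shrink their random part without changing the algorithm. This shows that any constant fraction $k/n$ suffices.

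**Theorem 6** *For every instance of 2-CSP, the same algorithm satisfies $E[w]\ge(\frac12+\frac\sigma4)\,w_*$.*

**Proof:** Lemma 2 covers $\sigma\ge\frac23$, so let $\sigma<\frac23$. Take $X,q,v$ as in Lemma 5, and note that $v\le q(1-q)$. For $q>0$, the inequality $(y-q)_+\le (y_+)^2/(4q)$ gives

$$E[(\sigma X-q)_+]\le\frac{\sigma^2v}{8q}\le\frac{\sigma^2}{8}(1-q).$$

For $q=0$ the left side is zero. Now repeat (3)–(5) with $x^1=p+\sigma\xi$ and $x^2=p-\sigma\xi$. This replaces $a$ by $a\sigma$ and $\frac1{12}$ by $\frac{\sigma^2}8$, so

$$E[w]\ge\Big(1-\frac{\sigma^2}4\Big)L+a\sigma Q-\frac{\sigma(1-\sigma)}4E[w].$$

Since $L\ge Q$ and $1-\sigma^2/4\ge a\sigma$, the expected ratio is at least

$$\frac{1-\sigma^2/4+a\sigma}{2+\sigma(1-\sigma)/2}=\frac12+\frac{(a-\frac14)\,\sigma}{2+\sigma(1-\sigma)/2}\ \ge\ \frac12+0.257\,\sigma.\qquad\square$$

## 5 Final remarks

The analysis uses only the feasibility of $(p,U,r)$ and its objective value. The slack in the constants $4.893$ and $0.257$ therefore absorbs the error from solving (2) to inverse polynomial accuracy.

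The expected ratios can also be achieved with high probability. If $E[w]\ge\rho w_*$, then $w\le w_*$ implies that one run gives $w\ge(\rho-\epsilon)w_*$ with probability at least $\epsilon$, for $0<\epsilon<\rho$. We choose $\epsilon$ within the same slack and keep the best of polynomially many runs.

## Appendix. The conditional bound of Xu, Ye and Zhang

Theorem 4 of [12] converts a lower bound on their auxiliary random variable into a ratio. We have not used it. For completeness we prove it here, by merging the four cases of their argument.

Let $\gamma\ge0$ and $\eta\in[-1,1]$. Put $f(\delta)=\delta(1+\eta-\delta)$, whose maximum is $H=(1+\eta)^2/4$. For $\mu\ge\gamma H$, so that the square root is defined, their two bounds are

$$R_1=\sigma\Big(2\sqrt{\gamma(\mu-\gamma H)}-\gamma(1+\eta)\Big),\qquad R_2=\mu-2\gamma\max_{0\le\delta\le\sigma}f(\delta).$$

**Proposition 7** *Fix a partition $B=B_1\cup B_2$ with value $w$ as in (1), and a positive number $W\ge w_*$. Let $\hat A_1,\hat A_2\subseteq A$ have sizes $\delta_1n,\delta_2n$, and write $\sum_{\ell}\sum_{i\in\hat A_\ell}b^\ell_i=\lambda W$. If $\lambda+\gamma f(\delta_1)+\gamma f(\delta_2)\ge\mu$, then $w\ge\min\{R_1,R_2\}\,w_*$.*

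**Proof:** Let $\delta=\max\{\sigma,\delta_1,\delta_2\}$. Keep the best $k$ items of each $\hat A_\ell$, or all of them if there are fewer. This shows $w\ge(\sigma\lambda/\delta)\,w_*$. If $\delta=\sigma$, then $\lambda\ge R_2$. Otherwise $\lambda\ge\mu-\gamma H-\gamma f(\delta)$, and the arithmetic–geometric mean inequality gives

$$\frac{\sigma\lambda}{\delta}\ \ge\ \sigma\Big(\frac{\mu-\gamma H}{\delta}+\gamma\delta-\gamma(1+\eta)\Big)\ \ge\ R_1.\qquad\square$$
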